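# SHARP CONDITIONS FOR INFINITE-TIME AVERAGING ALONG STABLE FLOWS AND AT ANALYTIC MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how quickly the fluctuations of a smooth bounded random vector field must accelerate for its solution to follow the averaged trajectory for all time. When the averaged flow has bounded first and second derivatives, we give a necessary and sufficient condition for every absolutely regular field with a given mixing rate to average in truncated mean square. When the averaged equation is a gradient descent converging to a local minimum of an analytic function, possibly degenerate and non-isolated, we prove uniform convergence in probability with no bound on the flow. Here we find the exact worst-case exponents for polynomial absolute regularity, for uniform mixing with no rate, and, given more smoothness, for polynomial decay of covariances with no mixing. The result is applied to a BCM neuron.

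## 1. Introduction

Averaging of random differential equations over bounded time intervals is classical (Khasminskii, 1966; Geman, 1979). Intrator (1990) studied the infinite interval for $\dot x=H(x,\omega,t/\epsilon(t))$, where $\epsilon(t)=\epsilon_0\tilde\epsilon(t)$ decreases like $t^{-\nu}$. His main theorem states that $\sup_tE|x(t)-y(t)|^2\to0$ as $\epsilon_0\to0$, where $y$ is the averaged solution, if the Type II mixing coefficient is at most $\delta^{-\gamma}$ and
$$\nu>1+1/\gamma .$$
The proof treats the solution and the derivatives of the averaged flow as bounded. Some stability hypothesis is unavoidable (Example 2.1).

Much of the later work concerns attracting equilibria (Thoppe and Borkar, 2019; Lauand and Meyn, 2024; Kassing and Miwa, 2026). Non-isolated minima have been treated under nondegeneracy or Polyak–Łojasiewicz conditions (Fehrman, Gess and Jentzen, 2020; Kassing and Kruse, 2026). Every local minimum of an analytic function is stable for the unperturbed gradient flow (Absil and Kurdyka, 2006). For analytic functions and martingale noise, bounded stochastic gradient iterates converge to a critical point for step sizes corresponding to $\nu>3$ (Tadić, 2015) and to $\nu>2$ (Dereich and Kassing, 2021). These two results also cover saddle points, which we do not consider.

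In Section 3 we take flows with bounded first and second derivatives, and replace Intrator's condition by an exact test, valid for every mixing rate and every nonincreasing $\tilde\epsilon$. In Section 4 we drop the bounds on the flow and suppose that $y$ descends to a local minimum of an analytic function. We show that $\sup_t|x(t)-y(t)|\to0$ in probability in the following ranges, none of which can be enlarged over this class.

| Dependence of the field | Range |
|---|---|
| Type II mixing at rate $\delta^{-\gamma}$ | $\nu>\max(1,1/\gamma)$ |
| Type I mixing, however slow | $\nu>1$ |
| No mixing; covariances of sufficiently many derivatives $O(\delta^{-\gamma})$ | $\nu>\max(1,2/\gamma-1)$ |

In the last two cases no rate of decay of conditional expectations is available. They are deduced from a deterministic theorem: the solution follows $y$ for all time whenever the integrated fluctuation has small $p$-variation for some $p<2$. Section 5 returns to Intrator's application.

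## 2. Formulation of the problem and known results

Let $H(x,\omega,u)$, $u\ge0$, be a random vector field on $R^n$, and put $G(x,u)=E[H(x,\omega,u)]$. Let $\mathcal F_0^u$ be an increasing and $\mathcal F_u^\infty$ a decreasing family of σ-fields, with $H(x,\cdot,u)$ measurable for both.

The field has *Type II mixing* (absolute regularity) with rate $\varphi$ if, for all $u$ and $\delta>0$, the joint law on $\mathcal F_0^u\times\mathcal F_{u+\delta}^\infty$ and the product law differ by at most $\varphi(\delta)$ on every set. Here $\varphi$ is nonincreasing, with values in $[0,1]$. If $F(\omega,\omega')$ is measurable for this product σ-field and has mean zero in $\omega'$, then
$$|E\,F(\omega,\omega)|\le2\varphi(\delta)\sup|F|. \tag{2.1}$$
The field has *Type I mixing* (uniform mixing) if, as $\delta\to\infty$,
$$\varphi_I(\delta)=\sup\{|P(A'\mid A)-P(A')|:\ u\ge0,\ A\in\mathcal F_0^u,\ P(A)>0,\ A'\in\mathcal F_{u+\delta}^\infty\}\to0 .$$

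Let $\epsilon(t)=\epsilon_0\tilde\epsilon(t)$, where $0<\epsilon_0\le1$ and $\tilde\epsilon:[0,\infty)\to(0,\infty)$ is nonincreasing. We compare
$$\dot x=H(x,\omega,\sigma(t)),\qquad \dot y=G(y,\sigma(t)),\qquad x(0)=y(0)=x_0 .$$
Assume throughout:

1. $H$ is progressively measurable and $C^2$ in $x$. It is uniformly bounded, together with its first two $x$-derivatives.
2. The deterministic clock $\sigma$ satisfies $\sigma(0)=0$ and $\sigma(t)-\sigma(s)\ge(t-s)/\epsilon(s)$ for $s<t$.

Both $t/\epsilon(t)$ and $\int_0^tds/\epsilon(s)$ are such clocks.

We write $\xi(z,t)=H(z,\omega,\sigma(t))-G(z,\sigma(t))$, and $g(t,s,z)$ for the averaged solution that equals $z$ at time $s$. "Adapted" refers to $\mathcal F_0^{\sigma(t)}$. Constants $C$ are independent of $\epsilon_0$ and of time. The formula of Alekseev (1961), which also underlies the work of Geman and Intrator, is
$$\frac{d}{ds}g(t,s,x(s))=g_x(t,s,x(s))\,\xi(x(s),s)\quad\text{a.e.} \tag{2.2}$$

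**Example 2.1** Let $\zeta(u)$ take independent values, uniform on $[-1,1]$, on successive unit intervals. Take $H=\sin x+(1+\cos x)\zeta(u)$ and $x_0=0$. Then $y=0$, while
$$\tan(x(t)/2)=e^t\int_0^te^{-s}\zeta(\sigma(s))\,ds .$$
The integral almost surely has a nonzero limit, so $E|x(t)-y(t)|^2\to\pi^2$ for every $\epsilon_0$. Thus Intrator's theorem needs a stability hypothesis.

Section 4 uses four known results.

**(A) Lipschitz stratifications** (Mostowski, 1985; Parusiński, 1988, 1994). Let $X\ni0$ be a compact subanalytic set of dimension $n$. There are closed subanalytic sets $0\in S_0\subset\dots\subset S_n=X$, with $S_0$ finite and $S_j^\circ=S_j\setminus S_{j-1}$ a smooth $j$-manifold or empty, having the two properties below. Write $d_j=\operatorname{dist}(\cdot,S_j)$. Let $\Pi_q$ be the orthogonal projection on the tangent space of the stratum through $q$, and $\Pi_q^\perp=I-\Pi_q$. Call a field $U$ *tangent* if $\Pi_qU(q)=U(q)$ on its domain.

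- $\|\Pi_q-\Pi_{q'}\|\le C|q-q'|/d_{j-1}(q)$ for $q,q'\in S_j^\circ$, $j\ge1$.
- An $L$-Lipschitz tangent field on $S_j$ extends to a $CL$-Lipschitz tangent field on $X$.

By Kurdyka (1992), $S_j^\circ$ is a finite union of *pieces* $M$, within each of which any $q,q'$ are joined by an arc of length at most $C|q-q'|$. Integrating the first property along this arc gives
$$|\Pi_q^\perp(q'-q)|\le C|q-q'|^2/d_{j-1}(q),\qquad q,q'\in M. \tag{2.3}$$

**(B) Whitney extension** (Stein, 1970, Chapter VI, rescaled). Let $Z$ be a vector field on a subset of Euclidean space, with
$$|Z|\le1,\qquad\operatorname{Lip}Z\le1/r,\qquad|Z(q)\cdot(q'-q)|\le|q-q'|^2/r .$$
Then $Z$ is the restriction of $\nabla h$ for a globally defined $h$ with
$$|h|\le Cr,\qquad|\nabla h|\le C,\qquad\operatorname{Lip}\nabla h\le C/r. \tag{2.4}$$

**(C) Resolution of singularities** (Hironaka; see Bierstone and Milman, 1988, Section 4). Take finitely many functions analytic near a connected compact set, none identically zero. The set is covered by the images of a cube under finitely many maps, analytic near the cube, each of which pulls every function back to a monomial times a nowhere vanishing analytic function.

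**(D) Lipschitz selection** (Fefferman and Shvartsman, 2018, Theorem 1.1). Assign a nonempty compact convex subset of $R^n$ to each point of a metric space. If every set of at most $2^n$ points admits an $L$-Lipschitz selection, the whole space admits a $C_nL$-Lipschitz selection.

## 3. Averaging on $[0,\infty)$ along a stable flow

The stability hypothesis of this section is:

3. $g_x(t,s,z)$ and $g_{xx}(t,s,z)$ are bounded uniformly in $s\le t$, $z$ and $\epsilon_0$.

Put $Q(a)=a\int_0^{1/a}\varphi(\delta)\,d\delta$. This function is nondecreasing, and
$$Q(a)\le\sum_{k\ge0}2^{-k}\varphi(2^{-k}/a)\le2Q(a). \tag{3.1}$$

**Theorem 3.1** (i) *Assume conditions 1–3 and Type II mixing with rate $\varphi$. If*
$$\int_0^\infty Q(\tilde\epsilon(t))\,dt<\infty, \tag{3.2}$$
*then*
$$\sup_{t\ge0}E\min(1,|x(t)-y(t)|^2)\le C\sum_{i\ge0}Q(\epsilon(i))\xrightarrow[\epsilon_0\to0]{}0 .$$

(ii) *Suppose (3.2) fails, and take $\sigma(t)=\int_0^tds/\epsilon(s)$. There is a scalar field with $G=0$, satisfying conditions 1–3 and mixing with rate $\varphi$, such that for every $\epsilon_0$, $|x(t)-y(t)|\to\infty$ in probability as $t\to\infty$.*

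The truncation in (i) can be removed when the solutions lie in a fixed bounded set. For $\varphi=\min(1,\delta^{-\gamma})$ and $\tilde\epsilon=(1+t)^{-\nu}$, condition (3.2) reads $\nu>\max(1,1/\gamma)$.

The improvement comes from applying (2.1) at every dyadic lag, where the earlier proof uses one lag.

**Lemma 3.2** *Assume Type II mixing with rate $\varphi$. Let $\ell(s)=s$ or $\ell(s)=s\log(e/s)$. Let $A_t$, $t\le T$, be adapted, with $|A_t|\le1$ and $|A_{t+s}-A_t|\le\ell(s)$ for $0<s\le1$. Then*
$$\int_0^T|E\,A_t\cdot\xi(x(t),t)|\,dt\le C\sum_{i,k\ge0}\ell(2^{-k})\,\varphi(2^{-k}/\epsilon(i)).$$

*Proof:* Fix $t>0$ and put $i=\max(\lfloor t\rfloor-1,0)$. Let $k_0\ge0$ be the least integer with $2^{-k_0}\le t$. For $k\ge k_0$ set
$$t_k=t-2^{-k},\qquad Z_k=A_{t_k}\cdot\xi(x(t_k),t).$$
Then $Z_k\to A_t\cdot\xi(x(t),t)$ boundedly, and $\sigma(t)-\sigma(t_k)\ge2^{-k}/\epsilon(i)$. Since $\dot x$, $\xi$ and $\xi_x$ are bounded, (2.1) gives
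$$|EZ_{k_0}|\le C\varphi(2^{-k_0}/\epsilon(i)),\qquad |E(Z_k-Z_{k-1})|\le C\ell(2^{-k})\varphi(2^{-k}/\epsilon(i)).$$
Sum in $k$ and integrate in $t$. For the first term, note that $k_0=0$ when $t\ge1$, and that $k_0=k\ge1$ on an interval of length $2^{-k}$. ◇

*Proof of Theorem 3.1:* (i) Fix $t$, and let $F(z)=|z-y(t)|^2/(1+|z-y(t)|^2)$. By (2.2),
$$F(x(t))=\int_0^tA_s\cdot\xi(x(s),s)\,ds,\qquad A_s=g_x(t,s,x(s))^{T}\,\nabla F(g(t,s,x(s))).$$
The identity $g_x(t,s,z)=g_x(t,s',g(s',s,z))\,g_x(s',s,z)$ and conditions 1 and 3 show that $g_x$ is uniformly Lipschitz in $s$. Hence the adapted process $A_s$ is bounded and Lipschitz, uniformly in $t$. Lemma 3.2 and (3.1) give the inequality. Condition (3.2) forces $Q(0+)=0$, so the sum tends to zero by dominated convergence.

(ii) Let $\sigma_1$ be the clock for $\epsilon_0=1$. Declare each half-open dyadic interval $J\subset[i,i+1)$ of length $2^{-k}$ active with probability $p_{ik}$, independently, where
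$$\sum_{j\le k}p_{ij}=\tfrac12\varphi(2^{-k}/\tilde\epsilon(i+1)).$$
Give active intervals independent marks $\eta_J$, uniform on $[-1,1]$, and give the others the mark zero. Put $H=\eta_J$ on $\sigma_1(J)$ for each maximal active $J$, and $H=0$ elsewhere. Then $G=0$, so condition 3 holds.

Let $\mathcal F_0^u$ and $\mathcal F_u^\infty$ be generated by the marks of those $J$ for which $\sigma_1(J)$ meets $[0,u]$ and $[u,\infty)$, respectively. The intervals common to $\mathcal F_0^u$ and $\mathcal F_{u+\delta}^\infty$ are nested and satisfy $2^{-k}/\tilde\epsilon(i+1)\ge\delta$. The probability that one of them is active is therefore at most $\varphi(\delta)/2$. Resampling their marks gives a copy of the future that is independent of the past, and that differs from the true future with probability at most $\varphi(\delta)$. This proves the mixing rate.

Let $\Sigma_i$ be the sum of $|J|^2$ over the maximal active $J\subset[i,i+1)$. These variables are independent and lie in $[0,1]$. Summation by parts and (3.1) give
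$$E\Sigma_i\ge\tfrac12\sum_kp_{ik}2^{-k}\ge\tfrac18Q(\tilde\epsilon(i+1)).$$
Thus $\sum_i\Sigma_i=\infty$ almost surely.

Since $\sigma=\sigma_1/\epsilon_0$ and $\sigma_1$ is convex, the clock spends time at least $\epsilon_0|J|$ in $\sigma_1(J)$. Given the active intervals, $x(t)-x_0$ is therefore a sum of independent uniform variables, with total variance tending to infinity. Its density is log-concave, hence bounded by the reciprocal of its standard deviation. The assertion follows. ◇

## 4. Averaging on $[0,\infty)$ at an analytic minimum

We now replace condition 3 by:

4. $G$ does not depend on time, and $y(t)\to y_*$. Near $y_*$ we have $G=-\nabla f$, where $f$ is real analytic and has a local minimum at $y_*$.

Nothing is assumed about the Hessian of $f$ or the shape of its set of minima.

**Theorem 4.1** *Assume conditions 1, 2 and 4, with $\tilde\epsilon(t)=(1+t)^{-\nu}$, and one of the following.*

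(a) *$H$ has Type II mixing with $\varphi(\delta)\le C\delta^{-\gamma}$, $\gamma>0$, and $\nu>\max(1,1/\gamma)$.*

(b) *$H$ has Type I mixing, and $\nu>1$.*

(c) *$H$ has bounded continuous $x$-derivatives up to an order $k>n/2+1$. Each component $\zeta$ of $H-G$ and of its derivatives up to that order satisfies $|E\,\zeta(z,u)\zeta(z,u')|\le C|u-u'|^{-\gamma}$, $\gamma>0$. Finally, $\nu>\max(1,2/\gamma-1)$.*

*Then*
$$\sup_{t\ge0}|x(t)-y(t)|\xrightarrow[\epsilon_0\to0]{}0\quad\text{in probability.}$$
*In each case, if $\nu>0$ violates the stated inequality, there are a field and a clock satisfying the other hypotheses for which this supremum is almost surely infinite for every $\epsilon_0$.*

Cases (b) and (c) rest on a statement about a single path. Fix a closed ball $K$ whose interior contains the closure of the orbit of $y$. Put
$$\Xi_{s,t}=\int_s^t\xi(\cdot,u)\,du,\qquad N(s,t)=\sup\Big(\sum_i\|\Xi_{t_i,t_{i+1}}\|_{C^1(K)}^p\Big)^{1/p},$$
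where the supremum is over finite increasing sequences of times between $s$ and $t$.

**Theorem 4.2** *Assume conditions 1 and 4, and let $1\le p<2$. For each $\Delta>0$ there is $N_0>0$, independent of $\omega$ and of the clock, such that $N(0,\infty)\le N_0$ implies $\sup_t|x(t)-y(t)|\le2\Delta$.*

We first construct the test functions needed for both theorems.

### Test functions

Translate so that $y_*=0$ and $f(0)=0$. Let $B\subset K$ be a closed ball about $0$, of radius at most $1/4$, near which $f$ is analytic, $G=-\nabla f$, $f\ge0$ and $|\nabla f|\le1$. Identify $B$ with $B\times\{0\}\subset R^{n+1}$, and apply (A) to
$$X=B\cup\operatorname{graph}(f|_B).$$
In this subsection $x$ denotes a point of $B$, and $0\log(1/0)=0$.

Call $U:B\to R^n$ *$L$-admissible* if
$$U(0)=0,\qquad\operatorname{Lip}U\le L,\qquad|U\cdot\nabla f|\le Lf .$$
If $(U,U_{n+1})$ is an $L$-Lipschitz tangent field on $X$, then $U|_B$ is $2L$-admissible. Indeed, the field vanishes at $0\in S_0$. Where $f(x)=0$ we have $\nabla f(x)=0$. Where $f(x)>0$, tangency gives
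$$U_{n+1}(x,0)=0,\qquad U_{n+1}(x,f(x))=U(x,f(x))\cdot\nabla f(x),$$
and these two points are at distance $f(x)$.

The next lemma is a quantitative relative of the functions with tangent gradient constructed by Drusvyatskiy and Larsson (2015). For another use of Lipschitz stratifications in descent methods, see Chzhen and Schechtman (2026).

**Lemma 4.3** *Let $0<r\le1$, and let $W:X\to R^{n+1}$ satisfy $|W|\le1$ and $\operatorname{Lip}W\le1/r$. There is $h$ satisfying (2.4) such that $W-\nabla h$ is tangent. The constant depends only on the stratification.*

*Proof:* We correct $W$ finitely many times, each correction preserving its bounds up to a constant. Since $S_0$ is finite, (B) allows us first to make $W$ vanish on $S_0$.

Suppose $W$ is tangent on a set $Y$ with $S_{j-1}\subset Y\subset S_j$, and let $M$ be a piece of $S_j^\circ$. Extend $W|_{S_{j-1}}$ to a $C/r$-Lipschitz tangent field $U$. Then $|W-U|\le Cd_{j-1}/r$. On $S_j$ put
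$$Z=\Pi^\perp W=\Pi^\perp(W-U).$$
This field vanishes on $Y$ and satisfies $|Z|\le C\min(1,d_{j-1}/r)$. By the first property in (A), it is $C/r$-Lipschitz.

We claim that $|Z(q)\cdot(q'-q)|\le C|q-q'|^2/r$ on $Y\cup M$. For $q\in Y$ this is trivial. For $q'\in Y$ it follows from $|Z(q)|\le C|q-q'|/r$. For $q,q'\in M$ it follows from (2.3).

Now (B) gives a gradient equal to $Z$ on $Y\cup M$. Subtracting it makes $W$ tangent there. Run through all pieces in order of dimension. ◇

**Lemma 4.4** *There is $\psi_0\in C^1(B)$, with $\psi_0(0)=0$ and $\nabla\psi_0(0)=0$, whose gradient has modulus of continuity $Cs\log(e/s)$ and which has the following property. For distinct $x,x'\in B$ and $s=|x-x'|$, there is a $C$-admissible $U$ with*
$$\big|\nabla\psi_0(x')-\nabla\psi_0(x)-(x'-x)\log(1/s)+U(x)\big|\le Cs. \tag{4.1}$$

*Proof:* For $r\in\{1,e^{-1},e^{-2},\dots\}$ let
$$X_r=S_0\cup\bigcup_{j\ge1}\{q\in S_j:\ d_{j-1}(q)\ge r\}.$$
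Descending through the $S_j$ shows that every point of $X$ is within $nr$ of $X_r$. Let $\psi_r$ be the convolution of $\frac12\operatorname{dist}(\cdot,X_r)^2$ with a fixed mollifier on $R^{n+1}$, scaled to radius $r/4$. On $B$,
$$|D^k\psi_r|\le Cr^{2-k},\qquad k\le3. \tag{4.2}$$
Let $\psi_0$ be the restriction of $\sum_r\psi_r$ to $B$, minus its affine part at $0$. The modulus of continuity follows from (4.2).

Fix $x\in B$. Let $d_{-1}>0$ be a constant smaller than all distances between distinct points of $S_0$. Call $r$ *regular* if $8d_j(x)\le r\le d_{j-1}(x)/8$ for some $j\ge0$. Since $d_n(x)=0$, the number of other scales is bounded independently of $x$.

For regular $r$, put $D=d_{j-1}(x)$, let $q\in S_j$ be nearest to $x$, and set
$$\theta_r=\frac rD+\sum_{M:\ \operatorname{dist}(x,M)\le r}\frac{\operatorname{dist}(x,M)}r ,$$
the sum being over pieces. Summing geometric series gives $\sum_r\theta_r\le C$. We show that
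$$\|D^2\psi_r(x)-\Pi_q^\perp\|\le C\theta_r. \tag{4.3}$$

Let $|z-x|\le r/4$, and let $q'\in S_j$ be nearest to $z$. Then $|z-q'|\le3r/8$, so $q'\in X_r$. Points of $X_r\setminus S_j$ have $d_j\ge r$, and so are farther from $z$. Hence $\operatorname{dist}(z,X_r)=d_j(z)$. If $j=0$, this equals $|z-q|$, and (4.3) follows.

Let $j\ge1$ and $v=\Pi_q(z-q)$. The solution of $\dot c=\Pi_cv$, $c(0)=q$, stays in a compact part of $S_j^\circ$ up to time $1$. By (A), $|c(1)-q-v|\le Cr^2/D$. Since $|x-q|\le r\theta_r$, we obtain
$$d_j(z)\le|\Pi_q^\perp(z-x)|+Cr\theta_r .$$
Conversely, let $M$ be a piece containing $q'$, and choose $q''\in M$ with $|q''-x|\le\operatorname{dist}(x,M)+r^2/D\le r\theta_r$. By (2.3) and (A), $|\Pi_q^\perp(q'-q'')|\le Cr^2/D$. Hence
$$d_j(z)\ge|\Pi_q^\perp(z-q')|\ge|\Pi_q^\perp(z-x)|-Cr\theta_r .$$
Thus $d_j(z)^2$ differs from $|\Pi_q^\perp(z-x)|^2$ by at most $Cr^2\theta_r$. Differentiating the mollifier twice proves (4.3).

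Now put $w=x'-x$. For regular $r$ with $j\ge1$, the field
$$q'\mapsto\big(1-2|q'-q|/d_{j-1}(q)\big)_+\,\Pi_{q'}w$$
on $S_j$ is tangent and $Cs/D$-Lipschitz. Extend it by (A) to $U_r$. For $j=0$ put $U_r=0$. In both cases $U_r(x)=\Pi_qw+O(s\theta_r)$. By (4.2) and (4.3), for regular $r\ge s$,
$$\nabla\psi_r(x')-\nabla\psi_r(x)=w-U_r(x)+O(s\theta_r+s^2/r).$$
There are $\log(1/s)+O(1)$ such scales. All other scales together contribute $O(s)$, by (4.2). The Lipschitz constants of the $U_r$ sum to at most $C\sum_{r\ge s}s/r\le C$. Sum, and take the first $n$ components. ◇

**Lemma 4.5** *For any $z_1,\dots,z_{2^n}\in B$ and $z_0=0$, there are vectors $v_i\in R^n$, with $v_0=0$, such that*
$$\Big|v_i-v_k-(z_i-z_k)\log\frac1{|z_i-z_k|}\Big|\le C|z_i-z_k|,\qquad v_i\cdot\nabla f(z_i)\ge f(z_i)\Big(\log\frac1{f(z_i)}-C\Big).$$
*The constant does not depend on the points.*

*Proof:* Apply (C) on $B^{2^n}$ to the functions $f(z_i)$ and the coordinates of the $z_i-z_k$, omitting those that vanish identically. Write the given configuration as $\pi(u)$, where $\pi$ is one of the resulting maps. Let $(v_i)$ be the image under $D\pi(u)$ of the bounded vector with coordinates $u_l\log(1/|u_l|)$.

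If $F$ is a monomial times a nowhere vanishing analytic function, its derivative along that vector is $F\log(1/|F|)+O(|F|)$. This gives the second assertion. It also gives the first, coordinate by coordinate, because $|a|\log(s/|a|)\le s$ for $|a|\le s$. ◇

**Lemma 4.6** *On a smaller ball $B'$ about $0$ there is a $C^1$ function $\psi$, whose gradient has modulus of continuity $Cs\log(e/s)$, with*
$$\psi(0)=0,\qquad\psi(x)\ge|x|^2,\qquad\nabla\psi\cdot\nabla f\ge f .$$

*Proof:* We apply (D), with a large constant $C_1$, to the compact convex sets
$$\big\{w:\ |w|\le C_1|x|,\ \ (\nabla\psi_0(x)+w)\cdot\nabla f(x)\ge f(x)\big(\log(1/f(x))-C_1\big)\big\},\qquad x\in B .$$

Given $2^n$ points, take $v_i$ from Lemma 4.5 and put $a_i=v_i-\nabla\psi_0(z_i)$. Join these points and $z_0=0$ by a minimal spanning tree rooted at $z_0$. For an edge $e$ from a parent $z_k$ to a child $z_i$, (4.1) supplies a $C$-admissible $U_e$ with
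$$a_i-a_k=U_e(z_k)+O(|z_i-z_k|).$$
Set $w_i=a_i-\sum_eU_e(z_i)$, summing over the edges between $z_0$ and $z_i$. Then $w_0=0$, and $|w_i-w_k|\le C|z_i-z_k|$ along each edge. In a minimal spanning tree, no edge of the path between two points is longer than their distance. The bound therefore holds for all pairs, with a larger $C$.

By admissibility,
$$(\nabla\psi_0(z_i)+w_i)\cdot\nabla f(z_i)\ge v_i\cdot\nabla f(z_i)-Cf(z_i).$$
So the $w_i$ form a uniformly Lipschitz selection. In particular the sets are nonempty, and (D) gives a Lipschitz selection $W$ on $B$.

Apply Lemma 4.3, with $r=1$, to a multiple of the field $(x,x_{n+1})\mapsto(W(x),0)$. Restricting to $B$, we obtain $h$ with Lipschitz gradient such that $W-\nabla h$ is admissible. In particular $\nabla h(0)=0$. For $\psi=\psi_0+h-h(0)$ we get
$$\nabla\psi\cdot\nabla f\ge f(\log(1/f)-C),\qquad\nabla\psi(x)=x\log(1/|x|)+O(|x|),$$
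the second relation coming from (4.1) based at $0$. The assertions follow on a small enough ball. ◇

### Proofs of the theorems

We may take $\Delta$ smaller than the radius of $B'$. Choose $\eta<\Delta/2$ so that $\psi\le\Delta^2/4$ on the ball of radius $2\eta$, and so that $K$ contains the $\eta$-neighborhood of the orbit of $y$. Choose $t_0$ with $|y(t)|\le\eta$ for $t\ge t_0$.

*Proof of Theorem 4.2:* The idea is to bound the 2-variation of $x$ by $\int f(x)\,dt$, which is the quantity dissipated by $\psi$.

Suppose $x$ stays in $B'$ on $[s,t]$. Write $N=N(s,t)$, and let
$$V=V(s,t)=\sup\Big(\sum_i|x(t_{i+1})-x(t_i)|^2\Big)^{1/2},$$
over partitions of $[s,t]$. This is finite because $x$ is Lipschitz. If $\Phi$ is a field of class $C^\alpha$ on $B'$, with $\alpha\le1$ and $\alpha/2+1/p>1$, then
$$\Big|\int_s^t\Phi(x(u))\cdot\xi(x(u),u)\,du\Big|\le CN\big(\sup|\Phi|+\|\Phi\|_{C^\alpha}V^\alpha\big). \tag{4.4}$$
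Here $\alpha=1$ means Lipschitz. This is the argument of Young (1936). The sums $\sum_i(\Phi\cdot\Xi_{t_i,t_{i+1}})(x(t_i))$ converge to the integral. Deleting $t_i$ changes such a sum by at most
$$C\|\Phi\|_{C^\alpha}V(t_{i-1},t_{i+1})^\alpha N(t_{i-1},t_{i+1}).$$
Since $V^2$ and $N^p$ are superadditive, one of $k$ interior points can be deleted at cost at most $C\|\Phi\|_{C^\alpha}V^\alpha Nk^{-\alpha/2-1/p}$. These costs are summable in $k$, which proves (4.4).

Suppose $R=|x(t)-x(s)|>0$, and let $e=(x(t)-x(s))/R$. Apply Lemma 4.3 to the constant field $(e,0)$, with $r$ a small fixed multiple of $R$, so that $|h|\le R/4$. The function $F(z)=e\cdot z-h(z,0)$ has bounded gradient, and $\nabla F$ is $C/R$-admissible. By (4.4) with $\alpha=1$,
$$\frac R2\le F(x(t))-F(x(s))\le\frac CR\int_s^tf(x(u))\,du+CN\Big(1+\frac VR\Big).$$
As $R\le V$, it follows that $R^2\le C\int_s^tf+CNV$. Apply this to each interval of a partition and sum. Since $N^2$ is also superadditive, the Cauchy–Schwarz inequality gives $V^2\le C\int_s^tf+CNV$. Therefore
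$$V^2\le C\int_s^tf(x(u))\,du+CN^2. \tag{4.5}$$

Next use Lemma 4.6, and (4.4) with $\Phi=\nabla\psi$ and $2-2/p<\alpha<1$:
$$\psi(x(t))+\int_s^tf(x(u))\,du\le\psi(x(s))+CN(1+V^2).$$
For small $N$, (4.5) lets us absorb the integral that arises on the right. We obtain
$$\psi(x(t))\le\psi(x(s))+CN, \tag{4.6}$$
with $C$ independent of the length of the interval.

It remains to treat $[0,t_0]$. Freezing $x$ on $k$ equal subintervals gives, for $t\le t_0$ and as long as $x$ stays in $K$,
$$\Big|\int_0^t\xi(x(u),u)\,du\Big|\le kN_0+Ct_0^2/k .$$
Take $k$ large and then $N_0$ small. Gronwall's inequality yields $|x-y|<\eta$ on $[0,t_0]$. By (4.6), $|x(t)|^2\le\Delta^2/4+CN_0<\Delta^2$ from time $t_0$ until $x$ leaves $B'$. So it never leaves, and the theorem follows. ◇

*Proof of Theorem 4.1:* **Cases (b) and (c).** It suffices to find $b$ with $1/2<b<\nu/(1+\nu)$ such that
$$\big(E\|\Xi_{s,t}\|_{C^1(K)}^2\big)^{1/2}\le C\epsilon(s)^{1-b}(t-s)^b. \tag{4.7}$$
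Indeed, choose $1/b<p<2$. Every subinterval of $[s,t]$ is, up to a null set, a disjoint union of dyadic subintervals of $[s,t]$, at most two from each generation $j$. Minkowski's and Jensen's inequalities give
$$EN(s,t)\le C\epsilon(s)^{1-b}(t-s)^b\sum_{j\ge0}2^{j(1/p-b)} .$$
Summing over the intervals $[2^i-1,2^{i+1}-1]$ yields
$$EN(0,\infty)\le C\epsilon_0^{1-b}\sum_i2^{i(b-\nu(1-b))}\le C\epsilon_0^{1-b}.$$
Theorem 4.2 and Markov's inequality then finish the proof.

In case (c), choose $\kappa\le\gamma$ with $2/(1+\nu)<\kappa<1$. The covariances are bounded, so they are also $O(|u-u'|^{-\kappa})$. The Sobolev embedding $W^{k,2}(K)\subset C^1(K)$ and condition 2 give
$$E\|\Xi_{s,t}\|_{C^1(K)}^2\le C\int_s^t\!\!\int_s^t\frac{\epsilon(s)^\kappa}{|u-u'|^\kappa}\,du\,du'\le C\epsilon(s)^\kappa(t-s)^{2-\kappa}.$$
This is (4.7) with $b=1-\kappa/2$.

In case (b), fix any $b$ in the required range and $m>\max(n,2)$. We use a blocking argument of the kind introduced for such moments by Ibragimov (1962). Let $\zeta(t)$ be a component of $\xi(z,t)$ or of one of its first two derivatives. Put $a=\epsilon(s)$, and let $\Gamma(L)$ be the supremum of $\|\int_J\zeta\|_{L^m(P)}$ over intervals $J\subset[s,\infty)$ of length at most $L$.

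Split an interval of length at most $lL$ into $l$ equal parts. Remove from each an initial segment of length $a\delta$, or all of it if it is shorter. Let $Y_i$ be the integral over what remains of part $i$. By the inequality of Serfling (1968), the conditional expectation of $Y_i$ at the start of part $i$ has $L^m$ norm at most $2\varphi_I(\delta)^{1-1/m}\|Y_i\|_{L^m}$. Choose $\delta=\delta(l)$ to make this at most $\Gamma(L)/l$. After these conditional expectations are subtracted, the $Y_i$ are martingale differences, and Burkholder's inequality gives
$$\Gamma(lL)\le(C_m\sqrt l+1)\,\Gamma(L)+Cla\delta .$$
Fix $l$ with $C_m\sqrt l+1\le l^b$. Since $\Gamma(L)\le CL$, iteration from $L=a$ gives $\Gamma(L)\le Ca^{1-b}L^b$ for all $L$, uniformly in $z$. The embedding $W^{2,m}(K)\subset C^1(K)$ now gives (4.7).

**Case (a).** Choose $\kappa\le\gamma$ with $1/\nu<\kappa<1$. For $\ell(s)=s\log(e/s)$, the sum in Lemma 3.2 is at most
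$$C\sum_{i,k}(k+1)2^{-k(1-\kappa)}\epsilon(i)^\kappa\le C\epsilon_0^\kappa .$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1/4$ and to $1$ above $1/2$. With $L=\operatorname{Lip}G$, define
$$\Psi_1(z,t)=\chi\big(e^{2L(t_0-t)}|z-y(t)|^2/\eta^2\big),\qquad\Psi_2(z)=\chi(\psi(z)/\Delta^2),$$
where $\Psi_2=1$ for $|z|\ge\Delta$. Both functions satisfy $\partial_t\Psi+G\cdot\nabla\Psi\le0$.

For either of them, fix a starting time $s$ and put $Y_t=\Psi(x(t),t)$. Let $Y_t^*=\max_{[s,t]}Y$ for $t\ge s$, and $Y_t^*=Y_t$ for $t<s$. We use a function of $(Y,Y^*)$ of the type due to Azéma and Yor (1979). Since $Y^*$ increases only where it equals $Y$, for almost every $t>s$,
$$\frac d{dt}\Big(\tfrac12(Y^*)^2+Y(1-Y^*)\Big)=(1-Y^*)\dot Y\le(1-Y^*)\,\nabla\Psi\cdot\xi .$$
Lemma 3.2 applies to a constant multiple of $(1-Y^*)\nabla\Psi$. Hence
$$\tfrac12E(Y_T^*)^2\le EY_s+C\epsilon_0^\kappa .$$
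Using $\Psi_1$ on $[0,t_0]$, we find that $|x-y|<\eta$ on that interval outside an event of probability $O(\epsilon_0^\kappa)$. Off this event, $\Psi_2(x(t_0))=0$. Using $\Psi_2$ on $[t_0,T]$ and letting $T\to\infty$, we conclude that
$$P\big(\sup_t|x(t)-y(t)|>2\Delta\big)\le C\epsilon_0^\kappa .$$

**Sharpness.** Take $n=1$, $f=0$ and $\sigma(t)=\int_0^tds/\epsilon(s)$. For (a), use Theorem 3.1(ii) with $\varphi=\min(1,\delta^{-\gamma})$, for which $Q(a)\ge\max(a,a^\gamma)$ when $a\le1$. For (b) and (c) with $\nu\le1$, use it with $\varphi=1_{[0,1]}$. The past and future are then independent at lags greater than one.

There remains (c) with $\nu\le2/\gamma-1$. Let $H=2^{-i\gamma/2}\eta_i$ for $u\in[2^i-1,2^{i+1}-1)$, with $\eta_i$ independent and uniform on $[-1,1]$. The covariance bound holds. For fixed $\epsilon_0$, the clock spends time of order $2^{i/(1+\nu)}$ in block $i$. The coefficients of the completed blocks in $x(t)-x_0$ are therefore bounded below, and $|x(t)|\to\infty$ in probability as before. ◇

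Theorem 4.1 can also be stated for equations with a decreasing gain.

**Corollary 4.7** *Consider*
$$\dot x=\mu(u)H(x,\omega,u),\qquad\dot y=\mu(u)G(y),\qquad x(0)=y(0)=x_0,$$
*where $0<\mu(u)\le\mu_0(1+u)^{-\rho}$, $\rho<1$, and $\int_0^\infty\mu=\infty$. Assume conditions 1 and 4. Under the hypotheses on $H$ in (a), (b) or (c), suppose respectively that*
$$\rho>\max\Big(\frac12,\frac1{1+\gamma}\Big),\qquad\rho>\frac12,\qquad\rho>\max\Big(\frac12,1-\frac\gamma2\Big).$$
*Then $\sup_u|x(u)-y(u)|\to0$ in probability as $\mu_0\to0$.*

*Proof:* Let $\sigma$ be the inverse of $t=\int_0^u\mu$. For $\mu_0\le1$ we have $1+t\le C(1+u)^{1-\rho}$. Hence $\sigma'(t)\ge(1+t)^\nu/(C\mu_0)$ with $\nu=\rho/(1-\rho)$, and Theorem 4.1 applies. ◇

Intrator's corresponding condition is $\rho>(1+\gamma)/(1+2\gamma)$. For every $\gamma>0$ it is strictly more restrictive than the conditions above for both types of mixing.

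## 5. An application to the BCM neuron

Let the input $z(u)\in R^n$ be right-continuous, with $|z|\le1$ and a law that does not depend on $u$. Assume that $\Theta_m=E[(z\cdot m)^2]\ge\lambda|m|^2$ for some $\lambda>0$. Intrator's version of the rule of Bienenstock, Cooper and Munro (1982) is
$$\dot m=\mu(u)\big(c^2-\tfrac43c\,\Theta_m\big)z,\qquad c=z\cdot m,\qquad m(0)=m_0 .$$
We take $\mu$ as in Corollary 4.7.

### The averaged equation

The mean equation is $\dot{\bar m}=-\mu\nabla f(\bar m)$, with the polynomial risk
$$f(m)=\tfrac13\big(\Theta_m^2-E[(z\cdot m)^3]\big).$$
For every input, $m\cdot\dot m=\mu c^2(c-\frac43\Theta_m)\le0$ once $|m|\ge3/(4\lambda)$. Both solutions therefore remain in the ball of radius $\max(|m_0|,3/(4\lambda))$. By Łojasiewicz's theorem on bounded analytic gradient trajectories, $\bar m$ converges to a critical point.

### The random equation

**Claim** *Suppose the limit of $\bar m$ is a local minimum of $f$, and that one of the following holds.*

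- *The input has Type II mixing at rate $O(\delta^{-\gamma})$, and $\rho>\max(1/2,1/(1+\gamma))$.*
- *The input has Type I mixing, and $\rho>1/2$.*
- *All covariances at lag $\delta$ between monomials of degree two or three in $z$ are uniformly $O(\delta^{-\gamma})$, and $\rho>\max(1/2,1-\gamma/2)$.*

*Then $E\sup_{u\ge0}|m(u)-\bar m(u)|^2\to0$ as $\mu_0\to0$.*

*Proof:* Multiply the field by a smooth cutoff equal to one near the invariant ball. The result is a linear combination of those monomials, with smooth compactly supported coefficients. Corollary 4.7 gives convergence in probability, and the supremum is uniformly bounded. ◇

## 6. Summary

For smooth bounded fields whose averaged flow has bounded first and second derivatives, condition (3.2) decides whether a Type II mixing rate guarantees averaging on $[0,\infty)$ in truncated mean square. For a gradient trajectory converging to an analytic local minimum, no bound on the flow is needed, and the whole random path stays close with high probability. The exponents in Theorem 4.1 are exact over this class, although particular potentials may allow more. Under Type I mixing the exponent does not depend on the mixing rate.
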